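# A Short Convergence Proof for Bias-Corrected Asynchronous Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main convergence theorem for AsyncBC, the asynchronous variant of SARAH proposed by Gao, Takezawa and Stich (2025). The proof shows that one scalar, the initial gap plus the accumulated gradient error, grows in expectation by at most a small fixed factor per iteration. It uses no virtual iterates, exchanges no double sums, and never looks at the delay of a message. It therefore also covers arbitrary delays, with the concurrency in place of the maximum delay. We recover the published rate, at the published stepsize, for all parameter values. Our constant is absolute wherever the original argument is valid. As a byproduct, we show that no absolute constant works for all parameters: the exponential dependence on the Hessian dissimilarity in our constant is unavoidable.

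## 1 INTRODUCTION

Large models are often trained by many clients that hold different data and run at different speeds. Asynchronous methods let the server proceed without waiting for slow clients, but their guarantees usually require the local gradients to be close to one another. Gao et al. (2025) removed this requirement with AsyncBC, in which the clients send gradient differences and the server adds them up.

Their main result concerns an $L$-smooth objective with Hessian dissimilarity $\delta$, initial gap $F_0$, concurrency $\tau_{\mathcal C}$ and maximum delay $\tau_{\max}$ (see Section 2). Write $\Lambda:=L+\delta$. Their Theorem 1 states that the stepsize

$$
\eta_\star:=\min\left\{\frac{1}{6\Lambda\sqrt{\tau_{\mathcal C}\tau_{\max}}},\ \frac{1}{12\sqrt{L\Lambda\tau_{\max}T}}\right\}\tag{1}
$$

gives $G_T=\mathcal O(R_T)$, where

$$
G_T:=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\mathbf x_t)\|^2,\qquad
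R_T:=\frac{\Lambda\sqrt{\tau_{\mathcal C}\tau_{\max}}\,F_0}{T}+\frac{\sqrt{L\Lambda\tau_{\max}}\,F_0}{\sqrt T}.\tag{2}
$$

Much of the work in their proof, and in the later analysis of a related method by Jiang et al. (2026), goes into counting how long each message is missing. We show that this count is unnecessary. It is enough to know that fewer than $\tau_{\mathcal C}$ messages are missing at each update, and that each of them is small.

### 1.1 Contribution

- We prove the main theorem of Gao et al. (2025) from a one-step scalar recursion (Theorem 1 and Corollary 1). The complete argument is in Appendix A. Beyond elementary facts, it uses only Doob's maximal inequality.

- The recursion needs no bound on the delays. It yields a rate for arbitrary delays whose leading term is $\delta F_0/\sqrt T$ (Corollary 2). This answers the question of Gao et al. on replacing the maximum delay by the average delay.

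- We determine how the constant in $\mathcal O(R_T)$ must be read. The original proof needs $\eta\le 1/(10\delta\sqrt T)$, which (1) does not imply. Our constant is absolute under this condition. In general it is $\exp(\mathcal O(1+\delta/(L\tau_{\max})))$, and an exponent of this order is necessary (Theorem 2).

### 1.2 Related Work

**Recursive Gradient Estimators.** SARAH is due to Nguyen et al. (2017a). Their non-convex analysis (Nguyen et al., 2017b) combines a descent inequality at the true iterates with orthogonality of the sampling errors, and we use both ideas. Bounding gradients along a trajectory by the function gap is also a familiar device (see, e.g., Li et al., 2023). So is the combination of Doob's inequality with a Grönwall-type recursion.

**Asynchronous Distributed Optimization.** Many analyses use the virtual iterates of Mania et al. (2017). Koloskova et al. (2022) and Mishchenko et al. (2022) showed that the concurrency can replace the maximum delay for asynchronous SGD, given bounded gradients or delay-adaptive stepsizes. We bound the missing messages by their number times their largest size, as in the bounded-gradient arguments. Here, however, the size bound comes from the recursion and is not assumed.

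**Bias Correction with Delays.** Gao et al. (2025) introduce a virtual momentum and a virtual iterate, bound the distance of each from its true counterpart, and absorb three double sums into a descent inequality.

The closest later work is by Jiang et al. (2026, Theorem 2 and Lemma 4), who analyze a delayed SARAH method at its true iterates. They split the error into sampling noise and missing messages. Our identity (7) is this split. It is their equation (44), and it also underlies the virtual momentum of Gao et al. Their theorem does not separate $L$ from $\delta$ or $\tau_{\mathcal C}$ from $\tau_{\max}$, although their argument can be adapted to do so. That argument places each missing message in a delay window and exchanges two double sums to count how often each term occurs. They also relax the delay bound for an estimator that forgets geometrically, a property that AsyncBC lacks.

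Our contribution is what follows the split: one inequality for the largest error so far replaces the windows, the counting and the delay assumption. Table 1 compares the three analyses.

Table 1: Comparison of analyses of delayed SARAH-type methods.

| Analysis | Virtual iterates | Counts delays | Double sums | Rate divided by $F_0$ |
|---|---|---|---|---|
| Gao et al. (2025) (a) | Yes | Yes | 3 | $\frac{\Lambda\sqrt{\tau_{\mathcal C}\tau_{\max}}}{T}+\frac{\delta+\sqrt{L\Lambda\tau_{\max}}}{\sqrt T}$ |
| Jiang et al. (2026) (b) | No | Yes | 2 | $\frac{\Lambda\min\{\tau_{\max},T\}}{T}+\frac{\Lambda}{\sqrt T}$ |
| This work | No | No | 0 | $\frac{\Lambda\tau_{\mathcal C}}{T}+\frac{(L\Lambda^2\tau_{\mathcal C}^2)^{1/3}}{T^{2/3}}+\frac{\delta}{\sqrt T}$ |

(a) With the condition $\eta\le1/(10\delta\sqrt T)$ restored; see Section 3.2.

(b) For their finite-sum method with one epoch and batch size one. We bound their average-smoothness constant by $\Lambda$.

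## 2 PROBLEM FORMULATION

The goal is to minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$, where client $i$ holds the differentiable function $f_i$. We assume that $f\ge f^\star$ everywhere and put $F_0:=f(\mathbf x_0)-f^\star$. The assumptions below are those of Gao et al. (2025).

**Assumption 1.** *For some $L>0$ and all $\mathbf x,\mathbf y$,*

$$\|\nabla f(\mathbf x)-\nabla f(\mathbf y)\|\le L\|\mathbf x-\mathbf y\|.$$

**Assumption 2.** *For some $\delta>0$, all $i\in[n]$ and all $\mathbf x,\mathbf y$,*

$$\|\nabla f_i(\mathbf x)-\nabla f_i(\mathbf y)-(\nabla f(\mathbf x)-\nabla f(\mathbf y))\|\le\delta\|\mathbf x-\mathbf y\|.$$

By the triangle inequality, every $\nabla f_i$ is then $\Lambda$-Lipschitz.

**Definition 1.** *The concurrency $\tau_{\mathcal C}$ is the number of requests that the server keeps open. A message has index $s$ if it was requested at the pair $(\mathbf x_s,\mathbf x_{s-1})$.*

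The server starts with $\tau_{\mathcal C}$ requests of index 1. In each iteration $t\ge1$, it receives one message and makes one new request.

**Assumption 3.** *For some integer $\tau_{\max}\ge1$, every message of index $s$ is received by iteration $s+\tau_{\max}$.*

The last of the initial messages cannot arrive before iteration $\tau_{\mathcal C}$. This gives the following fact.

**Fact 1.** *Under Assumption 3, $\tau_{\mathcal C}\le\tau_{\max}+1\le2\tau_{\max}$.*

For AsyncBC-GD we use Assumption 3 only through Fact 1, to express our bound in the form (2).

## 3 BIAS CORRECTION WITHOUT TRACKING DELAYS

Algorithm 1 restates the method, with the initial and the later requests in one notation. When the server selects a set $S_s$ of clients for index $s$, each $k\in S_s$ computes

$$
\mathbf g_s^k:=\frac{\nabla f_k(\mathbf x_s)-\nabla f_k(\mathbf x_{s-1})}{|S_s|}.\tag{3}
$$

---

**Algorithm 1** AsyncBC-GD (Gao et al., 2025)

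1. Set $\mathbf m_0=\nabla f(\mathbf x_0)$ and $\mathbf x_1=\mathbf x_0-\eta\mathbf m_0$.
2. Draw a uniform subset $S_1\subseteq[n]$ of size $\tau_{\mathcal C}$ and request its messages.
3. For $t=1,2,\dots$:
   - Receive one outstanding message $\mathbf g$.
   - Set $\mathbf m_t=\mathbf m_{t-1}+\mathbf g$ and $\mathbf x_{t+1}=\mathbf x_t-\eta\mathbf m_t$.
   - Draw a uniform singleton $S_{t+1}\subseteq[n]$ and request its message.

---

Each $S_s$ is drawn independently of the past. The order of arrival may depend in any way on what has happened so far, including the selected clients and their messages.

Let $\mathcal C_t$ be the set of pairs $(k,s)$ with $s\le t$ and $k\in S_s$ whose message is not included in $\mathbf m_t$. Then $\mathcal C_0=\emptyset$, and $|\mathcal C_t|=\tau_{\mathcal C}-1$ for $t\ge1$.

### 3.1 Convergence Analysis of AsyncBC-GD

We state the steps here and prove them in Appendix A. Define the gradient error and the *budget* by

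$$
\mathbf e_t:=\mathbf m_t-\nabla f(\mathbf x_t),\qquad B_t:=F_0+\frac\eta2\sum_{s=0}^{t-1}\|\mathbf e_s\|^2.\tag{4}
$$

By the usual descent inequality, the budget controls everything we need.

**Lemma 1.** *Under Assumption 1, if $L\eta\le\frac12$, then on every run and for every $t\ge0$,*

$$
\frac1{2L}\|\nabla f(\mathbf x_t)\|^2+\frac\eta4\sum_{s=0}^{t-1}\|\mathbf m_s\|^2+\frac\eta2\sum_{s=0}^{t-1}\|\nabla f(\mathbf x_s)\|^2\le B_t.\tag{5}
$$

Each term on the left is used once. The first bounds the missing messages, the second bounds the sampling noise, and the third is the quantity to be estimated. The first two show that the next increment of the budget is a small fraction of the budget.

**Lemma 2.** *Under Assumptions 1 and 2, if $\theta:=\tau_{\mathcal C}\Lambda\eta\le\frac14$, then for every $t\ge0$,*

$$
\mathbb E\|\mathbf e_t\|^2\le(64\delta^2\eta+8L\theta^2)\,\mathbb E B_t.
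$$

Iterating this estimate gives the convergence bound.

**Theorem 1.** *Under Assumptions 1 and 2, if $0<\eta\le1/(4\Lambda\tau_{\mathcal C})$, then Algorithm 1 satisfies, for arbitrary delays and every $T\ge1$,*

$$
G_T\le\frac{2F_0}{\eta T}\exp\left(32\delta^2\eta^2T+4L\Lambda^2\tau_{\mathcal C}^2\eta^3T\right).\tag{6}
$$

The main theorem of Gao et al. follows by substituting their stepsize.

**Corollary 1** (Theorem 1 of Gao et al., with an explicit constant)**.** *Under Assumptions 1–3, Algorithm 1 with $\eta=\eta_\star$ satisfies*

$$
G_T\le K\left(\frac{12\Lambda\sqrt{\tau_{\mathcal C}\tau_{\max}}\,F_0}{T}+\frac{24\sqrt{L\Lambda\tau_{\max}}\,F_0}{\sqrt T}\right),\qquad K:=\exp\left(\tfrac1{72}+32\delta^2\eta_\star^2T\right).
$$

*If $\eta_\star\le1/(10\delta\sqrt T)$, then $K\le\frac32$. In all cases $K\le\exp\left(\frac1{72}+\frac{2\delta}{9L\tau_{\max}}\right)$, which does not depend on $T$.*

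Choosing the stepsize directly from (6) gives more.

**Corollary 2** (Arbitrary delays)**.** *Under Assumptions 1 and 2, Algorithm 1 with*

$$
\eta=\min\left\{\frac1{4\Lambda\tau_{\mathcal C}},\ \frac1{2(L\Lambda^2\tau_{\mathcal C}^2T)^{1/3}},\ \frac1{8\delta\sqrt T}\right\}
$$

*satisfies*

$$
G_T\le6F_0\left(\frac{4\Lambda\tau_{\mathcal C}}{T}+\frac{2(L\Lambda^2\tau_{\mathcal C}^2)^{1/3}}{T^{2/3}}+\frac{8\delta}{\sqrt T}\right).
$$

**Remark 1** (Average delay)**.** Concurrency and average delay are essentially the same quantity (Koloskova et al., 2022). During the first $T$ iterations, the $T+\tau_{\mathcal C}-1$ messages of index at most $T$ wait for $\sum_{t\le T}|\mathcal C_t|=T(\tau_{\mathcal C}-1)$ iterations in total. Let $\tau_{\rm avg}$ be their average waiting time, with unfinished messages included. Then $\tau_{\mathcal C}\le2\tau_{\rm avg}+1$ once $T\ge\tau_{\mathcal C}$, so Corollary 2 is an average-delay bound.

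Corollary 2 does not promise convergence when a client never answers. Requests to such a client eventually fill all $\tau_{\mathcal C}$ slots, and the server stalls. Our statements concern Algorithm 1 as written, in which every iteration takes place.

### 3.2 The Constant Cannot Be Absolute

The proof in Appendix A of Gao et al. (2025) imposes $\eta\le1/(10\delta\sqrt T)$ and then drops this condition by appeal to their Fact 1. That fact bounds $\delta$ in terms of the *local* smoothness constants, which can be much larger than $L$. The following example shows that the issue affects the statement as well as the proof.

**Theorem 2.** *Fix an integer $\tau_{\max}\ge1$. For each $T$, take $n=2$, $d=1$, $\tau_{\mathcal C}=1$, $x_0=1$, $f^\star=0$, $L=1$, $\delta=4T-1$, and*

$$f_1(x)=\tfrac12(1+\delta)x^2,\qquad f_2(x)=\tfrac12(1-\delta)x^2.$$

*Then Assumptions 1–3 hold, and for all sufficiently large $T$, Algorithm 1 with $\eta=\eta_\star$ satisfies*

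$$
G_T\ge\exp\left(\frac{\delta}{160L\tau_{\max}}\right)R_T.
$$

The proof is in Appendix B and is not needed for the upper bounds. Thus $G_T=\mathcal O(R_T)$ is false if a single constant must serve all parameters. Corollary 1 proves it with an absolute constant throughout the range of the original argument. For all other parameters, it proves it with a constant whose exponent has the best possible worst-case order.

## 4 STOCHASTIC ORACLE

The budget also gives a short proof of the stochastic theorem of Gao et al. (2025). In AsyncBC-SGD, the numerator of (3) is replaced by $\nabla f_k(\mathbf x_s,\xi)-\nabla f_k(\mathbf x_{s-1},\xi)$. The sample $\xi$ is fresh and is shared by the two points. We regard it as drawn when the request is made.

**Assumption 4.** *For some $\ell>0$ and all $i,\mathbf x,\mathbf y$, we have $\mathbb E_\xi\nabla f_i(\mathbf x,\xi)=\nabla f_i(\mathbf x)$ and*

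$$\mathbb E_\xi\|\nabla f_i(\mathbf x,\xi)-\nabla f_i(\mathbf y,\xi)\|^2\le\ell^2\|\mathbf x-\mathbf y\|^2.$$

**Theorem 3** (Theorem 2 of Gao et al.)**.** *Under Assumptions 1, 3 and 4, AsyncBC-SGD with*

$$
\eta=\min\left\{\frac1{\ell\sqrt{6\tau_{\mathcal C}\tau_{\max}}},\ \frac1{10\ell\sqrt T},\ \frac1{2\sqrt{2L\ell\tau_{\max}(T-1)}}\right\}
$$

*satisfies, with an absolute constant,*

$$
G_T\le\frac{4F_0}{\eta T}=\mathcal O\left(\frac{\ell\sqrt{\tau_{\mathcal C}\tau_{\max}}\,F_0}{T}+\frac{(\ell+\sqrt{L\ell\tau_{\max}})F_0}{\sqrt T}\right).
$$

Messages are now small only in mean square, and the largest ones might be the ones that are late. For this reason the proof, given in Appendix C, does use the delay bound.

## 5 CONCLUSION AND OUTLOOKS

The convergence of AsyncBC-GD follows from two estimates. The accumulated error bounds the gradients and the steps, and these in turn bound the next error. Neither estimate involves the age of a message, so the shorter proof also covers arbitrary delays. We leave open the best rate under arbitrary delays when the local functions are only mean-squared-smooth.

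## References

J. L. Doob. *Stochastic Processes.* Wiley, 1953.

Y. Gao, Y. Takezawa and S. Stich. A bias correction mechanism for distributed asynchronous optimization. *Transactions on Machine Learning Research*, 2025.

W. Jiang, D. Yu and Z. Li. Variance reduction with delayed feedback for non-convex optimization. arXiv:2610.28510, 2026.

A. Koloskova, S. U. Stich and M. Jaggi. Sharper convergence guarantees for asynchronous SGD for distributed and federated learning. *NeurIPS*, 2022.

H. Li, J. Qian, Y. Tian, A. Rakhlin and A. Jadbabaie. Convex and non-convex optimization under generalized smoothness. *NeurIPS*, 2023.

H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran and M. I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM Journal on Optimization*, 2017.

K. Mishchenko, F. Bach, M. Even and B. Woodworth. Asynchronous SGD beats minibatch SGD under arbitrary delays. *NeurIPS*, 2022.

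L. M. Nguyen, J. Liu, K. Scheinberg and M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017a.

L. M. Nguyen, J. Liu, K. Scheinberg and M. Takáč. Stochastic recursive gradient algorithm for nonconvex optimization. arXiv:1705.07261, 2017b.

## A ANALYSIS OF AsyncBC-GD

We use Doob's inequality (Doob, 1953, Chapter VII): a square-integrable martingale $(\mathbf M_s)$ in $\mathbb R^d$ satisfies $\mathbb E\max_{s\le t}\|\mathbf M_s\|^2\le4\,\mathbb E\|\mathbf M_t\|^2$. All expectations below are finite, since $\|\mathbf m_t\|\le(1+\Lambda\eta)^t\|\mathbf m_0\|$ by induction.

***Proof of Lemma 1.*** Smoothness and $L\eta\le\frac12$ give

$$
\begin{aligned}
f(\mathbf x_{s+1})-f(\mathbf x_s)
&\le-\eta\langle\nabla f(\mathbf x_s),\mathbf m_s\rangle+\frac\eta4\|\mathbf m_s\|^2\\
&=\frac\eta2\|\mathbf e_s\|^2-\frac\eta2\|\nabla f(\mathbf x_s)\|^2-\frac\eta4\|\mathbf m_s\|^2.
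\end{aligned}
$$

Sum over $s<t$ and use $f^\star\le f\big(\mathbf x_t-\tfrac1L\nabla f(\mathbf x_t)\big)\le f(\mathbf x_t)-\frac1{2L}\|\nabla f(\mathbf x_t)\|^2$. $\square$

***Proof of Lemma 2.*** Lemma 1 applies because $L\eta\le\theta\le\frac14$. Put

$$
\mathbf z_s:=\sum_{k\in S_s}\mathbf g_s^k-\big(\nabla f(\mathbf x_s)-\nabla f(\mathbf x_{s-1})\big),\qquad \mathbf M_s:=\sum_{r=1}^s\mathbf z_r.
$$

The vector $\mathbf m_s$ is $\nabla f(\mathbf x_0)$ plus all messages of index at most $s$, except those in $\mathcal C_s$. The differences of $\nabla f$ telescope, so

$$
\mathbf e_s=\mathbf M_s-\sum_{(k,r)\in\mathcal C_s}\mathbf g_r^k.\tag{7}
$$

Fix $t$, and let $\varepsilon:=\max_{s\le t}\|\mathbf e_s\|$ and $N:=\max_{s\le t}\|\mathbf M_s\|$. The budget is nondecreasing, so the first term of (5) gives $\|\nabla f(\mathbf x_s)\|\le\sqrt{2LB_t}$ for all $s\le t$. Hence every message of index $r\le t$ satisfies

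$$
\|\mathbf g_r^k\|\le\Lambda\eta\|\mathbf m_{r-1}\|\le\Lambda\eta\big(\sqrt{2LB_t}+\varepsilon\big).
$$

The sum in (7) has fewer than $\tau_{\mathcal C}$ terms, and therefore

$$
\varepsilon\le N+\theta\big(\sqrt{2LB_t}+\varepsilon\big).\tag{8}
$$

Since $\theta\le\frac14$, this gives $\varepsilon\le\frac43\big(N+\theta\sqrt{2LB_t}\big)$, and so

$$
\|\mathbf e_t\|^2\le\varepsilon^2\le4N^2+8L\theta^2B_t.\tag{9}
$$

It remains to bound $N$. The set $S_s$ is drawn uniformly after $\mathbf x_s$ and $\mathbf x_{s-1}$ are fixed. Thus $\mathbf z_s$ has mean zero given the history before that draw, and $(\mathbf M_s)$ is a martingale. Assumption 2 gives $\|\mathbf z_s\|\le\delta\eta\|\mathbf m_{s-1}\|$. By Doob's inequality, orthogonality of the increments and the second term of (5),

$$
\mathbb EN^2\le4\sum_{s=1}^t\mathbb E\|\mathbf z_s\|^2\le4\delta^2\eta^2\sum_{s=0}^{t-1}\mathbb E\|\mathbf m_s\|^2\le16\delta^2\eta\,\mathbb EB_t.
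$$

Taking expectations in (9) finishes the proof. $\square$

***Proof of Theorem 1.*** Let $\kappa:=32\delta^2\eta^2+4L\eta\theta^2$. By (4) and Lemma 2,

$$
\mathbb EB_{t+1}=\mathbb EB_t+\frac\eta2\,\mathbb E\|\mathbf e_t\|^2\le(1+\kappa)\,\mathbb EB_t.
$$

Since $B_0=F_0$, the third term of (5) gives $\frac{\eta T}2G_T\le\mathbb EB_T\le e^{\kappa T}F_0$, which is (6). $\square$

***Proof of Corollary 1.*** For $\eta=\eta_\star$, Fact 1 and (1) give

$$
\theta\le\frac16\sqrt{\frac{\tau_{\mathcal C}}{\tau_{\max}}}\le\frac{\sqrt2}6<\frac14,\qquad
4L\eta\theta^2T\le L\Lambda\tau_{\mathcal C}\eta^2T\le\frac{\tau_{\mathcal C}}{144\,\tau_{\max}}\le\frac1{72}.
$$

Theorem 1 therefore gives $G_T\le2KF_0/(\eta_\star T)$. Now bound $1/\eta_\star$ by the sum of the two denominators in (1).

If $\eta_\star\le1/(10\delta\sqrt T)$, then $K\le e^{1/72+0.32}<\frac32$. In all cases, $32\delta^2\eta_\star^2T\le\frac{32\delta^2}{144L\Lambda\tau_{\max}}\le\frac{2\delta}{9L\tau_{\max}}$. $\square$

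***Proof of Corollary 2.*** Each of the two terms in the exponent of (6) is at most $\frac12$, so $G_T\le6F_0/(\eta T)$. Bound $1/\eta$ by the sum of the three denominators. $\square$

## B LOWER BOUND FOR THE CONSTANT

***Proof of Theorem 2.*** Write $\tau=\tau_{\max}$. Here $f(x)=x^2/2$, so Assumptions 1 and 2 hold with equality. Every message arrives without delay, so Assumption 3 holds as well. Since $\Lambda=4T$ and $F_0=\frac12$, we have

$$
\eta=\eta_\star=\frac1{24T\sqrt\tau},\qquad R_T=3\sqrt\tau.
$$

The update is $m_t=(1-\eta-\eta\delta\sigma_t)m_{t-1}$, with $m_0=1$ and independent uniform signs $\sigma_t$. Hence $\mathbb Em_t^2=\rho^t$, where $\rho:=(1-\eta)^2+\eta^2\delta^2$.

As $T\to\infty$, we have $\rho\to1+\frac1{36\tau}\ge e^{1/(37\tau)}$. So $\rho\ge e^{1/(38\tau)}$ for large $T$. Using $x_{T-2}-x_{T-1}=\eta m_{T-2}$, we obtain

$$
G_T\ge\frac{\mathbb E[x_{T-2}^2+x_{T-1}^2]}T\ge\frac{\eta^2\rho^{T-2}}{2T}\ge\frac{e^{(T-2)/(38\tau)}}{1152\,\tau T^3}.
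$$

For large $T$, this exceeds $3\sqrt\tau\,e^{T/(40\tau)}$. That quantity is at least $R_T\,e^{\delta/(160\tau)}$ because $\delta<4T$. $\square$

## C ANALYSIS OF AsyncBC-SGD

***Proof of Theorem 3.*** We repeat the argument for (8) in the norm $\|\mathbf v\|_*:=(\mathbb E\|\mathbf v\|^2)^{1/2}$. Write $b_t:=\mathbb EB_t$.

By Jensen's inequality, $f$ is $\ell$-smooth. Since $\ell\eta\le\frac1{10}$, Lemma 1 applies with the constant $\min\{L,\ell\}$ and implies (5). Identity (7) is unchanged, and $(\mathbf M_s)$ is still a martingale. Centering does not increase a second moment, so Cauchy–Schwarz and Assumption 4 give

$$
\mathbb E\|\mathbf z_r\|^2\le|S_r|\,\mathbb E\sum_{k\in S_r}\|\mathbf g_r^k\|^2\le\ell^2\eta^2\|\mathbf m_{r-1}\|_*^2.\tag{10}
$$

In particular, all second moments are finite by induction.

Fix $t$ and let $s\le t$. Orthogonality, (10) and (5) give $\|\mathbf M_s\|_*^2\le4\ell^2\eta\,b_t$. Every message in $\mathcal C_s$ has an index $r$ with $s-\tau_{\max}<r\le s$. We apply Cauchy–Schwarz, enlarge the sum to all messages with these indices, and use (10):

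$$
\Big\|\sum_{(k,r)\in\mathcal C_s}\mathbf g_r^k\Big\|_*\le\vartheta\max_{r\le t}\|\mathbf m_r\|_*,\qquad\vartheta:=\ell\eta\sqrt{(\tau_{\mathcal C}-1)\tau_{\max}}.
$$

With $\varepsilon:=\max_{s\le t}\|\mathbf e_s\|_*$, relations (5) and (7) now give

$$
\varepsilon\le2\ell\sqrt{\eta b_t}+\vartheta\big(\sqrt{2Lb_t}+\varepsilon\big).
$$

The stepsize gives $\vartheta\le\frac12$, and Fact 1 gives $\vartheta\le\ell\eta\tau_{\max}$. Hence

$$
\varepsilon^2\le(32\ell^2\eta+16L\vartheta^2)\,b_t\le(32\ell^2\eta+8L\ell\tau_{\max}\eta)\,b_t,
$$

and so $b_{t+1}\le(1+16\ell^2\eta^2+4L\ell\tau_{\max}\eta^2)\,b_t$.

Since $\mathbf e_0=0$, we have $b_1=F_0$. Iterating $T-1$ times and using the stepsize yields $b_T\le e^{0.16+0.5}F_0\le2F_0$. The third term of (5) gives $G_T\le4F_0/(\eta T)$. $\square$
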